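# A Square-Root Law for the Number of Sources Kept by Sparse Bayesian Learning with Temporally Correlated Source Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many sources survive when the cost function of temporal sparse Bayesian learning (T-SBL) is minimized. With $N$ sensors, $L$ measurement vectors and $M$ dictionary columns, Zhang and Rao proved that the number is at most $NL$, and observed much smaller values. We show that for random data it grows at most like $\sqrt L$. For every dictionary, noise level, known temporal correlation and number of true sources, the global minimum keeps
$$O\Big(N\sqrt{L\log\big(2+M/(N\sqrt L)\big)}+N\log M\Big)$$
sources with high probability. Together with the dimension bounds, this is optimal up to a constant factor and the additive term. The result extends to learned noise levels and learned correlation. For random dictionaries, bounded signal-to-noise ratio and well-conditioned correlation, we prove a similar bound for all local minima, with no model for the sources.

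## I. Introduction

The multiple measurement vector (MMV) model is
$$Y=\Phi X+V,\tag{1}$$
where $\Phi\in\mathbb R^{N\times M}$ is a known dictionary, $Y\in\mathbb R^{N\times L}$ is observed, $V$ is noise, and each row of $X$ is a possible source. Sparse Bayesian learning (SBL) gives the $i$-th source a variance $\gamma_i\ge0$ and fits these variances by maximum likelihood. MSBL [3] treats the sources as white. T-SBL, due to Zhang and Rao [1], gives them a common temporal covariance $B$. Neither method penalizes the number of sources, yet both set many $\gamma_i$ to zero.

The standard explanation is a dimension count. Local minima need at most $N$ nonzero variances when $L=1$ [2], and at most $NL$ in general [1, Theorem 2]; see also [4]. Zhang and Rao remark that their bound is loose, that it is empty when $NL>M$, and that their fits were far sparser. This suggests a question: *how does the number of sources kept really grow with $L$?*

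Later work does not appear to answer it. Support recovery by constrained versions of MSBL is studied in [6], [7], and the sample complexity of support recovery in a related model is determined in [8]. These results concern a sufficiently sparse truth and do not bound the size of an unconstrained fit. Xiao and Slock [9] describe stationary points for $L=1$ and Gaussian dictionaries under regularity assumptions. The local-minimum bound stated in [5] concerns a different prior. The closest analogue is in mixture models, where Polyanskiy and Wu [10] replaced a dimension count for the nonparametric maximum likelihood estimator by a much smaller typical bound. They called this *self-regularization*; see also [11]. Their likelihood is concave in the mixing distribution, whereas the SBL problem is nonconvex.

In this work we show that the relevant scale is $N\sqrt L$. The main idea is that each active source lets the fitted model adapt to the data in one more direction. We convert this freedom into a density that exceeds the fitted likelihood by a factor $3/2$ per active source. No fixed density is likely to exceed the true one by much, so few sources can be active.

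Several ingredients are borrowed. Reading the dimension of a fit from a Jacobian is familiar from shape-restricted regression [12], and the volume argument is related to the Wills functional [22]. For $L=1$, the Jacobian of the SBL residual is computed in [9]. The use of code lengths follows [13], and our code is built from spectral sparsification [14], [15].

Section II fixes the framework. Section III gives the upper bounds, and Section IV the lower bounds. Discussions and conclusions follow, and all proofs are in the Appendix.

We use the following notation:

- $n=NL$ and $\Lambda=\log\big(2+M/(N\sqrt L)\big)$. The columns $\phi_i$ of $\Phi$ are nonzero, and $M\ge\max\{N,3\}$.
- $\|\cdot\|$ is the Euclidean or operator norm. $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Frobenius and nuclear norms, and $|A|$ is a determinant.
- $p_\Sigma$ is the density of $\mathcal N(0,\Sigma)$.
- $d(\Sigma,\Sigma')$ is the least $r$ such that $e^{-r}\Sigma\preceq\Sigma'\preceq e^r\Sigma$. It is a metric on positive definite matrices.
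- $C$ and $c$ are positive absolute constants that may change between occurrences, and $a\lesssim b$ means $a\le Cb$.

## II. The Cost Function and Its Minima

Let $y=\mathrm{vec}(Y^T)$, $\Theta=(\gamma,\lambda,B)$ and $S(\gamma)=\sum_i\gamma_i\phi_i\phi_i^T$. The covariance and the cost function of [1] are
$$\Sigma(\Theta)=\lambda I+S(\gamma)\otimes B,\qquad \mathcal L=y^T\Sigma^{-1}y+\log|\Sigma|.\tag{2}$$
We call $\Theta$ *admissible* if $\gamma\ge0$, $\Sigma(\Theta)\succ0$ and $(\lambda,B)\in\mathcal A$. Here $\mathcal A$ is any fixed set of pairs with $\lambda\ge0$ and $B\succ0$. Thus each of $\lambda$ and $B$ may be known, constrained or freely learned. We write $\hat\Sigma=\Sigma(\hat\Theta)$.

As in [1], a *local minimum* is a local minimum in $\gamma$ with $\lambda$ and $B$ held at their current values. An admissible $\hat\Theta$ is an *$r$-wide minimum* if it minimizes $\mathcal L$ over all admissible $\Theta$ with $d(\Sigma(\Theta),\hat\Sigma)\le r$. Global minima are $r$-wide for every $r$, and wide minima are local minima.

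We call $\gamma$ *reduced* if the matrices $\phi_i\phi_i^T$ with $\gamma_i>0$ are linearly independent. This only removes redundant representations: by Carathéodory's theorem, every $S(\gamma)$ has a reduced one.

Given $\hat\Theta$, put
$$A_i=\phi_i\phi_i^T\otimes\hat B,\quad u=\hat\Sigma^{-1}y,\quad Q=y^Tu,\quad g(D)=u^TDu-\mathrm{Tr}(\hat\Sigma^{-1}D).$$
The first lemma is the argument of [1], [2] in the form we need.

**Lemma 1.** *At a local minimum, $g(A_i)\le0$ for all $i$, with equality if $\hat\gamma_i>0$. If $\hat\gamma$ is reduced, the vectors $A_iu$ with $\hat\gamma_i>0$ are linearly independent. In particular,*
$$\|\hat\gamma\|_0\le\min\{M,N^2,NL\}.\tag{3}$$

## III. Analysis of Global Minima and Local Minima

### A. Global Minima for an Arbitrary Dictionary

Suppose $y\sim\mathcal N(0,\Sigma_*)$, where $\Sigma_*=\Sigma(\Theta_*)$ and $\Theta_*=(\gamma_*,\lambda_*,B_*)$ is admissible. Define
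$$\delta=\max\{0,\mathcal L(\hat\Theta)-\mathcal L(\Theta_*)\}.$$
Let $\kappa$ be the ratio of the largest to the smallest eigenvalue of $B_*^{-1}\hat B$. Put $h=0$ if $B$ is known, meaning that $\mathcal A$ allows only $B_*$. Otherwise put $h=L^2\log(2L\kappa)$.

**Theorem 1.** *Let $0<r\le1$ and $t\ge0$. With probability at least $1-3e^{-t}$, every reduced $r$-wide minimum satisfies*
$$\|\hat\gamma\|_0\le C\big(N\sqrt{L\Lambda}+r^{-2}N\log M+h+\delta+t\big).\tag{4}$$
*In particular, if $B$ is known, then with the same probability every reduced global minimum satisfies*
$$\|\hat\gamma\|_0\le C\big(N\sqrt{L\Lambda}+N\log M+t\big).\tag{5}$$

There is no assumption on coherence, signal-to-noise ratio (SNR) or the conditioning of $B_*$. Nor must $\gamma_*$ be sparse: all $M$ sources may be present. For fixed $t$, the bound (5) is $o(NL)$ as soon as $L/\log M\to\infty$.

The proof, in Appendix E, rests on two lemmas. The first produces the density described in the Introduction.

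**Lemma 2.** *Let $\bar\Sigma\succ0$ and $0<\epsilon\le1/20$. There is a function $q\ge0$ with $\int q\le1$ such that, for almost every $y$, every reduced $3\epsilon$-wide minimum with $d(\hat\Sigma,\bar\Sigma)\le\epsilon$ satisfies*
$$\log\frac{q(y)}{p_{\hat\Sigma}(y)}\ge\|\hat\gamma\|_0\log\tfrac32-\mathcal E,\qquad \log\frac{p_{\bar\Sigma}(y)}{p_{\hat\Sigma}(y)}\ge-\mathcal E,$$
*where $\mathcal E=2|g(\bar\Sigma-\hat\Sigma)|+C\epsilon^2(n+Q)$.*

The second shows that a suitable $\bar\Sigma$ has a short description. Although $\bar\Sigma$ is only within $\epsilon$ of $\hat\Sigma$, stationarity makes the error of order $\epsilon^2$.

**Lemma 3.** *Let $0<\epsilon\le1/20$. There is a countable family of positive definite matrices, with weights $\pi$ of total mass at most one, that does not depend on $y$ and has the following property. For every local minimum, some member $\bar\Sigma$ satisfies*
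$$d(\hat\Sigma,\bar\Sigma)\le\epsilon,\qquad |g(\bar\Sigma-\hat\Sigma)|\le4\epsilon^2(n+Q),$$
$$\log\frac1{\pi(\bar\Sigma)}\le C\Big[\frac N{\epsilon^2}\log\Big(2+\frac{\epsilon^2M}N\Big)+N\log\frac M\epsilon+h_\epsilon\Big]+\frac{d(\bar\Sigma,\Sigma_*)}8.$$
*Here $h_\epsilon=0$ if $B$ is known, and $h_\epsilon=L^2\log(2L\kappa/\epsilon)$ otherwise.*

Balancing the description length $N/\epsilon^2$ against the error $\epsilon^2NL$ gives the square root.

### B. Local Minima for a Random Dictionary

Theorem 1 is weak for narrow or poor local minima. All local minima can be treated when the dictionary is drawn as in the experiments of [1].

**Theorem 2.** *Fix $Y$, fix $K$ columns of $\Phi$, and let the other columns be independent and uniform on the unit sphere. Let $\beta\ge1$. With probability at least $1-e^{-N}$, simultaneously for all $\lambda>0$ and $B\succ0$ with*
$$\mathrm{cond}(B)\Big(1+\frac{\|Y\|_F^2}{\lambda NL}\Big)\le\beta,\tag{6}$$
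*every reduced local minimum satisfies*
$$\|\hat\gamma\|_0\le K+C\beta\,(N\sqrt L+L^2)\log^{5/2}M.$$

Appendix F contains the proof. To apply the theorem to (1) with $K$ sources, condition on the sources, their columns and the noise. The sources may be non-Gaussian and have different correlation structures. The values of $\lambda$ and $B$ may be learned by any rule, or be wrong.

## IV. Tightness of the Bounds

Let $k_0=\min\{M,\;N^2,\;NL,\;N\sqrt{L\Lambda}\}$.

**Theorem 3.**

*(a) Let $\lambda=0$ and $B=B_*$ be known. For all $N,M,L$ and $B_*$, there are a dictionary and an admissible $\gamma_*$ with $N$ nonzero entries such that, with probability at least $1/2$, a global minimum exists and every global minimum has $\|\hat\gamma\|_0\ge ck_0$.*

*(b) Let the columns of $\Phi$ be independent and uniform on the sphere, and let $Y$ be an independent standard Gaussian matrix. Fix $\lambda=1/2$ and $B=I$. If $C\le L\le N^2/C$ and $M\ge CN\sqrt L$, then with probability at least $1/2$ every global minimum has $\|\hat\gamma\|_0\ge cN\sqrt L/\log M$.*

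The proof is in Appendix G. By (3), (5) and part (a), the largest typical size of a reduced global minimum with known $B$ lies between $ck_0$ and $C(k_0+N\log M)$. It is exactly of order $k_0$ when $L\ge\log^2M$. Part (b) shows that the term $N\sqrt L$ in Theorem 2 is necessary up to logarithms.

## V. Discussions

### A. The Matrix $B$: Known or Learned?

A known correlation does not enter (5), however strong it is. Learning $B$ adds a term of order $L^2$ up to logarithms, which is at most $N\sqrt L$ for $L\le N^{2/3}$.

Some such term is unavoidable in Theorem 1. Take $\lambda=0$ and $L=N$, and leave $B$ free. For any $S(\gamma)\succ0$, the best $B$ is $Y^TS(\gamma)^{-1}Y/N$. The resulting cost is $n+N\log|Y^TY/N|$, which does not depend on $\gamma$. This flatness is known for Kronecker covariance models [21]. With $M=N(N+1)/2$ generic columns, there are therefore reduced global minima with $L(L+1)/2$ sources.

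### B. Connections to Support Recovery

In the model of [8], which uses a new random dictionary for each measurement vector, the largest recoverable support has size about $N\sqrt{L/\log M}$. Up to logarithms, (5) is the same scale. T-SBL thus limits its own model size to this scale without being given a sparsity level.

### C. What Remains Open

We do not know whether all local minima obey a square-root law for an arbitrary dictionary, or whether $\beta$ can be removed from Theorem 2. The constants are not optimized, so the theorems describe growth in $L$ and give no numerical prediction for the very small $L$ simulated in [1]. They concern the cost (2), and not the approximate T-MSBL iteration.

## VI. Conclusions

We studied the sparsity of the minima of the T-SBL and MSBL cost functions. For data drawn from the model, the linear bound $NL$ on global minima can be replaced by a square-root law that holds for every dictionary and has a matching lower bound. For random dictionaries under condition (6), a similar law holds for all local minima.

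## Appendix

### A. Results Used

**(F1)** [14] For $\gamma\ge0$ and $0<\epsilon\le1$, there is $\gamma'\ge0$ with $\|\gamma'\|_0\le CN/\epsilon^2$ and $e^{-\epsilon}S(\gamma)\preceq S(\gamma')\preceq e^\epsilon S(\gamma)$.

**(F2)** [15, Theorem 1.4] Let $v_i$ be vectors and $\xi_i$ independent real random variables with finite supports. Put $\sigma^2=\|\sum_i\mathrm{Var}(\xi_i)(v_iv_i^T)^2\|$. Then some outcome satisfies $\|\sum_i(\xi_i-\mathbb E\xi_i)v_iv_i^T\|\le4\sigma$.

**(F3)** (Alexandrov's theorem and [16, Section 4]) A finite convex function $G$ on $\mathbb R^n$ has a second-order Taylor expansion almost everywhere. For Borel $f\ge0$, $\int f(\nabla G)\,|\nabla^2G|\le\int f$.

**(F4)** [17] A family of $J$ real polynomials of degree at most $D$ in $m$ variables realizes at most $(CJD)^m$ sign vectors in $\{-,0,+\}^J$.

**(F5)** [18, Lemma 1] Let $Z=\sum a_iz_i^2$, with $a_i\ge0$ and independent standard normal $z_i$. Each of the events $Z>\mathbb EZ+2\|a\|\sqrt x+2\|a\|_\infty x$ and $Z<\mathbb EZ-2\|a\|\sqrt x$ has probability at most $e^{-x}$.

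We also use Chernoff's bound, Gaussian concentration, the usual bounds on singular values of Gaussian matrices, and the uniform law of large numbers for VC classes [19].

### B. Proof of Lemma 1

The first claim follows from $\partial\mathcal L/\partial\gamma_i=-g(A_i)$.

Let $D$ be a small element of the span of the active $A_i$, so that $g(D)=0$. Write $y+v=(\hat\Sigma+D)u+(v-Du)$ and use $\log|\hat\Sigma+D|\le\log|\hat\Sigma|+\mathrm{Tr}(\hat\Sigma^{-1}D)$. This gives
$$\mathcal L(\hat\Sigma+D;\,y+v)\le\mathcal L(\hat\Sigma;\,y)+2u^Tv+(v-Du)^T(\hat\Sigma+D)^{-1}(v-Du),\tag{7}$$
with strict inequality if $D\ne0$. Taking $v=0$ shows that $Du=0$ forces $D=0$ at a local minimum. For reduced $\hat\gamma$, this is the claimed independence. ∎

### C. Proof of Lemma 2

Change coordinates linearly so that $\bar\Sigma=I$. Density ratios, $d$, $g$ and $Q$ are unaffected. Define
$$F(y)=\tfrac12\inf\{\mathcal L(\Theta;y):\Theta\text{ admissible},\ d(\Sigma(\Theta),I)\le2\epsilon\},\qquad G(y)=\|y\|^2-F(y).$$
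If the set is empty, there is nothing to prove. Otherwise $G$ is finite. It is convex because it is a supremum of quadratics with Hessians $2I-\Sigma^{-1}\succ0$. By (F3),
$$q=p_I(\nabla G)\,|\nabla^2G|$$
has integral at most one.

Let $G$ have a second-order expansion at $y$, and let $\hat\Theta$ be as in the lemma. Since $\hat\Theta$ is $3\epsilon$-wide, it attains $F(y)$. Small perturbations of its active variances remain in the set defining $F$.

Put $k=\|\hat\gamma\|_0$ and $P=\hat\Sigma^{-1}=I+E$, so that $\|E\|\le1.1\epsilon$. Let $\Pi$ be the orthogonal projector onto the span of the active vectors $P^{1/2}A_iu$. It has rank $k$ by Lemma 1. In (7), choose $D$ linearly in $v$ to minimize $\|P^{1/2}(v-Du)\|$. Then
$$F(y+v)\le F(y)+u^Tv+\tfrac12v^TP^{1/2}(I-\Pi)P^{1/2}v+o(\|v\|^2).$$
Comparing with the Taylor expansion yields
$$\nabla G=(I-E)y,\qquad \nabla^2G\succeq(I-E)+P^{1/2}\Pi P^{1/2}.$$
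Since $P^{1/2}(I-E)^{-1}P^{1/2}\succeq I/2$, we obtain $|\nabla^2G|\ge|I-E|\,(3/2)^k$. Therefore
$$\begin{aligned}\log\frac{q(y)}{p_{\hat\Sigma}(y)}&\ge k\log\tfrac32+\tfrac12y^T(3E-E^2)y+\log|I-E|-\tfrac12\log|I+E|\\&\ge k\log\tfrac32+\tfrac32(y^TEy-\mathrm{Tr}E)-C\epsilon^2(n+Q).\end{aligned}$$
Similarly,
$$\log\frac{p_I(y)}{p_{\hat\Sigma}(y)}=\tfrac12\big(y^TEy-\log|I+E|\big)\ge\tfrac12(y^TEy-\mathrm{Tr}E).$$
Finally, $g(I-\hat\Sigma)=y^TEy-\mathrm{Tr}E+\|Ey\|^2$ and $\|Ey\|^2\lesssim\epsilon^2Q$. Both claims follow. ∎

### D. Proof of Lemma 3

Put $\eta=\epsilon^2$. We describe $\bar\Sigma$ in three stages. An integer $z$ receives weight $c(1+|z|)^{-2}$, and a choice from a known finite set receives the uniform weight. Weights multiply along a description, and $\pi(\bar\Sigma)$ is the total weight of the descriptions of $\bar\Sigma$. The *cost* of a stage is minus the logarithm of its weight.

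*Stage 1: the correlation.* If $B$ is known, take $\bar B=B_*$ at no cost. Otherwise rescale $\hat B$ and $\hat\gamma$ inversely so that $B_*\preceq\hat B\preceq\kappa B_*$. Round the entries of $B_*^{-1/2}\hat BB_*^{-1/2}$ to multiples of $\eta/(2L)$. This specifies $\bar B$ with $d(\bar B,\hat B)\le\eta$ at cost at most $Ch_\epsilon$. Write $\bar A_i=\phi_i\phi_i^T\otimes\bar B$ and $\bar A_0=I$.

*Stage 2: a coarse covariance.* Apply (F1) to $\hat\gamma$ with accuracy $1/4$. Then
$$\Sigma'=\hat\lambda I+S(\gamma')\otimes\bar B=\sum_jt_j\bar A_j$$
has $m\le CN$ terms. Let $\rho'=d(\Sigma',\Sigma_*)$ and $a_j=\|\Sigma_*^{-1/2}\bar A_j\Sigma_*^{-1/2}\|$, so that $t_ja_j\le e^{\rho'}$.

Delete the terms with $t_ja_j<\eta e^{-\rho'}/m$. Their sum is at most $\eta\Sigma'$. In the other terms, round $t_ja_j$ to an integer power of $e^\eta$. The resulting matrix $\Sigma_c$ and its coefficient $\bar\lambda$ of $\bar A_0$ satisfy
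$$d(\Sigma_c,\hat\Sigma)\le\tfrac14+4\eta,\qquad|\bar\lambda-\hat\lambda|\,I\preceq2\eta\hat\Sigma.$$
The exponents have magnitude at most $1+(\rho'+\log(m/\eta))/\eta$. Recording the number of terms, their indices and their exponents costs at most
$$CN\log\big(M(1+\rho')/\eta\big)\le CN\log(M/\epsilon)+\rho'/8.$$
Here we used $a\log(1+x)\le a\log(8a)+(1+x)/8$.

*Stage 3: the variances.* The first two stages determine $w_i=\|\Sigma_c^{-1/2}\bar A_i\Sigma_c^{-1/2}\|$. Put
$$S_0=(\hat\lambda/\|\hat B\|)I+S(\hat\gamma)\succ0,\qquad v_i=S_0^{-1/2}\phi_i.$$
Diagonalizing $\hat B$ shows that $\|\hat\Sigma^{-1/2}A_i\hat\Sigma^{-1/2}\|=\|v_i\|^2$. Hence $w_i$ is within a factor $2$ of $\|v_i\|^2$.

Let $\theta=\epsilon^2/512$. Let $\xi_i$ be the unbiased random rounding of $\hat\gamma_i$ to the adjacent multiples of $\theta/w_i$. Zero entries stay zero, and $\mathrm{Var}(\xi_i)\le\hat\gamma_i\theta/w_i$. Since $\sum_i\hat\gamma_iv_iv_i^T\preceq I$, the parameter in (F2) satisfies $\sigma^2\le2\theta$. So some outcome $\bar\gamma$ has
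$$\pm\big(S(\bar\gamma)-S(\hat\gamma)\big)\preceq(\epsilon/4)S_0.$$
The nonnegative integers $\bar\gamma_iw_i/\theta$ have sum at most $(2/\theta)\mathrm{Tr}(S_0^{-1}S(\bar\gamma))\le J$, where $J=\lceil3N/\theta\rceil$. Recording them costs
$$\log\binom{M+J}J\lesssim N\epsilon^{-2}\log(2+\epsilon^2M/N).$$

*The approximation.* Set $\bar\Sigma=\bar\lambda I+S(\bar\gamma)\otimes\bar B$. Then $\bar\Sigma-\hat\Sigma=D_1+D_2$, where
$$D_1=\sum_i(\bar\gamma_i-\hat\gamma_i)A_i,\qquad D_2=(\bar\lambda-\hat\lambda)I+S(\bar\gamma)\otimes(\bar B-\hat B).$$
Since $S_0\otimes\hat B\preceq\hat\Sigma$, we have $\pm D_1\preceq(\epsilon/4)\hat\Sigma$. Also $\pm D_2\preceq4\eta\hat\Sigma$. Thus $d(\bar\Sigma,\hat\Sigma)\le\epsilon$ and $\rho'\le d(\bar\Sigma,\Sigma_*)+1$.

Only active indices occur in $D_1$, so $g(D_1)=0$ by Lemma 1. Finally, $|g(D_2)|\le4\eta(Q+n)$. ∎

### E. Proof of Theorem 1

By (3), we may assume $L\le M^2$ and $r^{-2}\le L$. Take
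$$\epsilon=c_0\min\{r,(\Lambda/L)^{1/4}\},\qquad \mathcal H=N\sqrt{L\Lambda}+r^{-2}N\log M+h,$$
where $c_0\le1/20$ is an absolute constant fixed below. Then $\epsilon^2n\le\mathcal H$ and $1/\epsilon\lesssim\sqrt L$.

If $\epsilon=c_0r$, the first term in the bracket of Lemma 3 is at most $Cr^{-2}N\log M$. Otherwise it is at most $CN\sqrt{L/\Lambda}\,\log(2+x\sqrt\Lambda)\lesssim N\sqrt{L\Lambda}$, where $x=M/(N\sqrt L)$. So the member $\bar\Sigma$ assigned to $\hat\Theta$ satisfies
$$\log(1/\pi(\bar\Sigma))\le C\mathcal H+\rho/8,\qquad\rho=d(\bar\Sigma,\Sigma_*).\tag{8}$$

To each member of the family attach three functions of integral at most one:

1. the function $q$ of Lemma 2;
2. the density $p_{2\bar\Sigma}$;
3. the density proportional to $\sqrt{p_{\bar\Sigma}p_{\Sigma_*}}$.

If $\mu_j$ are the eigenvalues of $\Sigma_*^{-1}\bar\Sigma$, the last normalizing constant is
$$\int\sqrt{p_{\bar\Sigma}p_{\Sigma_*}}=\prod_j\big(\cosh(\tfrac12\log\mu_j)\big)^{-1/2}\le e^{1-\rho/4}.$$
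By Markov's inequality and a union bound, with probability at least $1-3e^{-t}$ every attached function $f$ satisfies
$$f(y)\le e^t\,p_{\Sigma_*}(y)/\pi(\bar\Sigma).\tag{9}$$
We also discard the countably many null sets from Lemma 2.

Now take a reduced $r$-wide minimum and its $\bar\Sigma$. Lemma 2 applies with $\mathcal E\le C_1\epsilon^2(n+Q)$, where $C_1$ does not depend on $c_0$. We have $p_{\Sigma_*}(y)\le e^{\delta/2}p_{\hat\Sigma}(y)$, and $d(\hat\Sigma,\bar\Sigma)\le1/20$ gives $\log(p_{2\bar\Sigma}(y)/p_{\hat\Sigma}(y))\ge Q/5-n$.

Put $Z=t+\delta/2+\log(1/\pi(\bar\Sigma))$. The three cases of (9) give
$$\|\hat\gamma\|_0\log\tfrac32\le Z+\mathcal E,\qquad Q\le5(Z+n),\qquad\rho/4\le Z+\mathcal E+1.$$
Choose $c_0$ so that $C_1c_0^2\le1/10$. The second inequality then gives $\mathcal E\le C\mathcal H+Z/2$. The third and (8) give
$$Z\le t+\delta/2+C\mathcal H+3Z/4.$$
Hence $Z$ and $\mathcal E$ are at most $C(\mathcal H+\delta+t)$, and the first inequality proves (4). For (5), take $r=1$ and note that $\delta=0$ at a global minimum. ∎

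### F. Proof of Theorem 2

Rescaling a column only rescales its variance, so we take the random columns to be standard Gaussian. Let $\ell=\log M$ and $b=10e^4$. For a large absolute constant $a$, put
$$\tau=\lceil a\beta\sqrt L\,\ell^{3/2}\rceil,\qquad\epsilon=\tau^{-1/2},\qquad s=\lceil a^2\beta(N\sqrt L+L^2)\ell^{5/2}\rceil.$$
Constants written $C$ or $\lesssim$ below do not depend on $a$. By (3), we may assume $4bs\le\min\{M-K,NL\}$. Then
$$a^2\beta\ell^{5/2}\le\sqrt L,\qquad a^2\beta L\ell^{5/2}\le N,\qquad\tau\le L\le N.\tag{10}$$
Except with probability $2e^{-4N}$, the sum of $\phi_i\phi_i^T$ over the random columns has condition number at most $2$. Assume this holds.

*Step 1: the stationarity conditions.* Rescale $y$, $\hat\gamma$ and $B$ so that $\lambda=1$ and $\|B\|=1$. Let $b_j$ be the eigenvalues of $B$, write $u=\mathrm{vec}(\tilde U^T)$, and set
$$U=\frac{\tilde UB^{1/2}}{\sqrt L},\qquad W=\frac1L\sum_jb_j\big(I+b_jS(\hat\gamma)\big)^{-1}\preceq I,\qquad H=UU^T-W.$$
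Then $g(A_i)=L\phi_i^TH\phi_i$. By Lemma 1, $\phi_i^TH\phi_i\le0$, with equality for active $i$. Summing over the random columns gives $\|U\|_F^2\le2\,\mathrm{Tr}W\le2N$. Summing with weights $\hat\gamma_i$ gives
$$u^T(\hat\Sigma-I)u=n-\mathrm{Tr}\hat\Sigma^{-1}.\tag{11}$$
Consequently,
$$n\le\mathrm{Tr}\hat\Sigma^{-1}+u^Ty\le\mathrm{Tr}\hat\Sigma^{-1}+\frac n2+\frac{\|u\|^2\|y\|^2}{2n}.$$
Both $\mathrm{Tr}\hat\Sigma^{-1}$ and $\|u\|^2/2$ are at most $\mathrm{cond}(B)\,L\,\mathrm{Tr}W$. So (6) yields $\mathrm{Tr}W\ge N/(2\beta)$.

*Step 2: a short list of approximations to $H$.* By (F1), choose $\gamma'$ of accuracy $\epsilon$ with support $T$, where $|T|\le CN\tau\le s$. Define $\Sigma',u',U',W'$ from $\gamma'$. Then $e^{-\epsilon}W\preceq W'\preceq e^\epsilon W$.

Write $\hat\Sigma-\Sigma'=(\hat\Sigma-I)^{1/2}E_0(\hat\Sigma-I)^{1/2}$ with $\|E_0\|\le2\epsilon$. We have $u'-u=\Sigma'^{-1}(\hat\Sigma-\Sigma')u$ and $\|\Sigma'^{-1}(\hat\Sigma-I)^{1/2}\|\le2$. Hence (11) gives $\|U'-U\|_F\le4\epsilon\sqrt N$.

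Let $[\cdot]$ denote entrywise rounding down to multiples of $M^{-10}$. Put $V_0=[U']$, and let $O$ hold the top $\tau$ right singular vectors of $V_0$, chosen by a fixed rule. Define
$$\bar W=[W']+M^{-9}I,\quad V_1=[UO],\quad V_2=V_0(I-OO^T),\quad\bar H=V_1V_1^T+V_2V_2^T-\bar W.$$
These satisfy
$$\|V_2\|_F\le2\sqrt N,\quad\|V_2\|\le2\epsilon\sqrt N,\quad0\preceq\bar W\preceq2I,\quad\mathrm{Tr}\bar W\ge N/(4\beta).\tag{12}$$
With $E=U(I-OO^T)-V_2$, we have
$$D:=H-\bar H=V_2E^T+EV_2^T+EE^T+E',\qquad\|E\|_F+\|E'\|_F\lesssim\epsilon\sqrt N.\tag{13}$$
In particular, $\|D\|_*\lesssim\epsilon N$.

Fix $T$ and its columns. The entries of $U'$ and $W'$ are rational functions of degree at most $Cn$, with positive denominators, in at most $|T|+L^2+1$ variables: $\gamma'_T$, the entries of $B^{1/2}$, and the factor rescaling $y$. The values that arise above lie in $[-M,M]$. Apply (F4) to their comparisons with the grid points in that interval. This gives a list of at most $M^{C(N\tau+L^2)}$ pairs $(V_0,\bar W)$, depending only on $Y$ and the columns in $T$.

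There are at most $M^{CN\tau}$ choices of $T$ and $V_1$. For large $a$, we thus have at most $e^{s/2}$ *candidates* $(T,V_0,\bar W,V_1)$. We keep those satisfying (12).

In Steps 3 and 4, fix a candidate and condition on the columns in $T$. Call the random columns outside $T$ *free*. They are still independent Gaussians, and their number $m$ is at least $3bs$.

*Step 3: the largest values of $\phi^T\bar H\phi$ are spread out.* For standard Gaussian $\phi$, write $Z=\phi^T\bar H\phi=Z_+-Z_-$ according to the positive and negative parts of $\bar H$. The positive eigenspace has dimension $\nu\le L$. Let $\phi_+$ be the component of $\phi$ in it. The negative part has norm at most $2$ and trace at least $\mathrm{Tr}\bar W-2L\ge N/(8\beta)$.

By (F5) and (10), except with probability $2M^{-2}$,
$$Z_-\ge N/(16\beta),\qquad\|\phi_+\|^2\le\nu+7\sqrt{L\ell}.\tag{14}$$
Let $\eta=(L\ell)^{-1/2}$, $\mu=\eta N/(32\beta)$ and $x\ge-N/(32\beta)$. On the set where (14) holds and $Z\ge x$, multiply $\phi_+$ by $\sqrt{1+\eta}$. This injective map increases $Z$ by $\eta Z_+\ge\mu$. It multiplies Gaussian measure locally by $(1+\eta)^{\nu/2}e^{-\eta\|\phi_+\|^2/2}\ge e^{-4}$. Hence
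$$\Pr(Z\ge x+\mu)\ge e^{-4}\Pr(Z\ge x)-2M^{-2}.$$
Choose $x_0$ with $m\Pr(Z\ge x_0)=bs$. By Chernoff's bound, except with probability $2e^{-s}$:

- (i) at most $2bs$ free columns have $Z\ge x_0$;
- (ii) if $x_0\ge-N/(32\beta)$, at least $s$ free columns have $Z\ge x_0+\mu$.

*Step 4: sums over subsets.* Let $\Phi_1,\Phi_2$ consist of disjoint sets of $s$ free columns. Then
$$\Psi=\Phi_1\Phi_1^T-\Phi_2\Phi_2^T=G_1G_2^T+G_2G_1^T,$$
where $G_{1,2}=(\Phi_1\pm\Phi_2)/\sqrt2$ are independent standard Gaussian matrices. Except with probability $CM^{-3s}$, all four matrices have operator norm at most $C\sqrt{s\ell}$ and Frobenius norm at most $C\sqrt{Ns}$.

For fixed $A$ and given $G_1$, the function $\|G_1G_2^TA\|_F$ has mean at most $\|G_1\|_F\|A\|_F$ and is $\|G_1\|\|A\|$-Lipschitz in $G_2$. Apply Gaussian concentration and a union bound over at most $M^{2s}$ pairs of sets. Except with probability $CM^{-s}$, all pairs satisfy
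$$\|\Phi_1\|^2+\|\Psi\|\lesssim s\ell,\qquad\|\Psi A\|_F\lesssim\sqrt{Ns}\,\|A\|_F+s\ell\,\|A\|\quad(A=I,\,V_2).\tag{15}$$

*Step 5: conclusion.* All the events above hold for all candidates with probability at least
$$1-2e^{-4N}-e^{s/2}(2e^{-s}+CM^{-s})\ge1-e^{-N}.$$
Take a local minimum and its candidate, and suppose more than $(2b+1)s$ free columns are active. By (i), $s$ of these have $Z<x_0$. Let them form $\Phi_1$. Each satisfies $\phi^TD\phi=-Z>-x_0$.

If $x_0<-N/(32\beta)$, then
$$\frac{sN}{32\beta}<\mathrm{Tr}(D\Phi_1\Phi_1^T)\le\|D\|_*\|\Phi_1\|^2\lesssim\epsilon Ns\ell.$$
This is impossible for large $a$, since (10) gives $\tau\ge a^3\beta^2\ell^4$.

Otherwise, let $\Phi_2$ consist of $s$ columns from (ii). Each satisfies $\phi^TD\phi\le-Z\le-x_0-\mu$. Therefore $\mathrm{Tr}(\Psi D)\ge s\mu$. But (12), (13), (15) and $\epsilon\sqrt N\ge1$ give
$$\mathrm{Tr}(\Psi D)\le2\|E\|_F\|\Psi V_2\|_F+\|E\|_F^2\|\Psi\|+\|E'\|_F\|\Psi\|_F\lesssim\epsilon N^{3/2}\sqrt s+\epsilon^2Ns\ell.$$
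Dividing by $s\mu$, we find
$$1\lesssim\beta\sqrt{\frac{NL\ell}{\tau s}}+\frac{\beta\sqrt L\,\ell^{3/2}}\tau\le\frac2a,$$
which is again impossible for large $a$. Hence $\|\hat\gamma\|_0\le K+(2b+2)s$. ∎

### G. Proof of Theorem 3

A centered Gaussian quadratic form $Z$ satisfies $\mathbb EZ^4\le15(\mathbb EZ^2)^2$. By Hölder's inequality,
$$\Pr(Z\ge0)\ge c,\qquad\mathbb E|Z|\ge c(\mathbb EZ^2)^{1/2}.\tag{16}$$

*Part (a).* Replacing $Y$ by $YB_*^{-1/2}$, assume $B_*=I$. Include the $N$ coordinate vectors in the dictionary, and let $\gamma_*$ be their indicator. Then $Y$ is standard Gaussian.

Put $\nu=\lfloor c_1k_0/N\rfloor$ for a small constant $c_1$. If $\nu=0$, fill the dictionary with repeated coordinate vectors. A global minimum exists almost surely, and every admissible $\gamma$ has at least $N\ge c_1k_0$ nonzero entries.

If $\nu\ge1$, form $J=\lfloor N/\nu\rfloor$ blocks of $\nu$ coordinates, and treat leftover coordinates as singleton blocks. For each of the $J$ blocks, add
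$$m=\lfloor(M-N)/J\rfloor\ge M\nu/(2N)$$
standard Gaussian columns supported on it. Fill any remaining places with repeated columns.

The cost splits into terms $L[\mathrm{Tr}(RS^{-1})+\log|S|]$, where $S$ is a block of $S(\gamma)$ and $R\succ0$ is the sample covariance of that block. Each term attains its minimum. If $R$ lies in the cone generated by the block's matrices $\phi_i\phi_i^T$, the unique minimizer is $S=R$. Since $R$ has a density and is independent of the dictionary, representing it then almost surely requires $\nu(\nu+1)/2$ columns.

We show that $R$ lies in this cone with probability at least $0.8$, using half-space depth as in [20]. Since $\nu\le c_1L$, with probability at least $0.9$ we have $\|R-I\|\le1/2$ and $\|R-I\|_F^2\le40\nu^2/L$. In that case,
$$\int p_R^2/p_I=|I-(R-I)^2|^{-1/2}\le e^{40\nu^2/L}.$$
For every symmetric $A$, the set $\{\phi:\phi^TA\phi\ge\mathrm{Tr}(AR)\}$ has $p_R$-probability at least $c$, by (16). By Cauchy–Schwarz, its $p_I$-probability is at least $\alpha=ce^{-40\nu^2/L}$.

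These sets have VC dimension at most $C\nu^2$. If $m\alpha^2\ge C\nu^2$, then with probability at least $0.9$ each of them contains a sampled column. No hyperplane then strictly separates $R$ from the matrices $\phi_i\phi_i^T$, so $R$ is in their convex hull.

To check the condition, put $x=M/(N\sqrt L)$. Since $\nu\le c_1\sqrt L\min\{x,\sqrt\Lambda\}$,
$$\frac{m\alpha^2}{\nu^2}\ge\frac c{c_1}\max\Big\{1,\frac x{\sqrt\Lambda}\Big\}(2+x)^{-80c_1^2}.$$
For small $c_1$, this exceeds the required constant for all $x>0$.

By Markov's inequality, at least half the blocks succeed with probability at least $0.6$. Every global minimum then has at least $J\nu^2/4\ge N\nu/8\ge ck_0$ active columns. By Fubini's theorem, some fixed dictionary achieves this probability.

*Part (b).* Take the columns to be standard Gaussian, and let $R=YY^T/L$. With probability at least $0.9$,
$$\mathrm{Tr}R\lesssim N,\qquad\|R\|\lesssim1+N/L,\qquad\|R-I\|_F\ge cN/\sqrt L.$$
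For the last bound, split the rows of $Y$ into halves $Y_1,Y_2$ and apply (F5) to $\|Y_1Y_2^T\|_F^2$ given $Y_1$. Let $\mathcal L_0=\|y\|^2$ be the cost of the identity covariance.

We first construct a good fit, conditionally on such a $Y$. Let $Z_i=\phi_i^T(R-I)\phi_i-\mathrm{Tr}(R-I)$. Put $\omega_i=2$ if $Z_i$ exceeds the median of its distribution, and $\omega_i=0$ otherwise. Set $\gamma_i^\circ=\omega_i/(2M)$ and $H=S(\gamma^\circ)-I/2$. Since $(I+H)^{-1}\preceq I-H+2H^2$ and $\log|I+H|\le\mathrm{Tr}H$,
$$\mathcal L_0-\mathcal L(\gamma^\circ)\ge L\,\mathrm{Tr}\big((R-I)H\big)-2L\,\mathrm{Tr}(RH^2).$$
By (16), the first trace has mean $\frac12\mathbb E|Z_i-\mathrm{med}\,Z_i|\ge c\|R-I\|_F$. Its variance is at most $CN\|R-I\|_F^2/M$.

Testing against matrices of unit Frobenius norm gives $\|\mathbb EH\|_F\le C$. Also $\mathbb EH^2\preceq(\mathbb EH)^2+(N+2)I/M$. So the second trace has mean at most $C(1+N/L+N^2/M)$. By the inequalities of Chebyshev and Markov, with conditional probability at least $0.9$,
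$$\mathcal L_0-\mathcal L(\gamma^\circ)\ge cN\sqrt L-C(L+N+N^2L/M)\ge cN\sqrt L.\tag{17}$$

Next we show that a very sparse fit cannot do as well. Condition on $\Phi$. By (F4) and the rounding used in Appendix F, for each $k\ge0$ there is a list of at most $M^{Ck}$ positive definite matrices with the following property. Whenever $\|\gamma\|_0=k$, the matrix $P=(I/2+S(\gamma))^{-1}$ satisfies $P\preceq\bar P\preceq P+M^{-8}I$ for some listed $\bar P$.

By Markov's inequality and a union bound, with probability at least $0.99$ the likelihood ratio of $\bar P^{-1}\otimes I$ against $I$ is at most $CM^{Ck}$ for all $k$ and all listed $\bar P$. Replacing $P$ by $\bar P$ raises the cost by at most $M^{-8}\|y\|^2\le C$. Hence, for all $\gamma$,
$$\mathcal L_0-\mathcal L(\gamma)\le C(1+\|\gamma\|_0\log M).$$
A global minimum exists because $\lambda>0$, and it does at least as well as (17). Therefore $\|\hat\gamma\|_0\ge cN\sqrt L/\log M$. ∎

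## References

[1] Z. Zhang and B. D. Rao, "Sparse signal recovery with temporally correlated source vectors using sparse Bayesian learning," *IEEE J. Sel. Topics Signal Process.*, vol. 5, 2011.

[2] D. P. Wipf and B. D. Rao, "Sparse Bayesian learning for basis selection," *IEEE Trans. Signal Process.*, vol. 52, 2004.

[3] D. P. Wipf and B. D. Rao, "An empirical Bayesian strategy for solving the simultaneous sparse approximation problem," *IEEE Trans. Signal Process.*, vol. 55, 2007.

[4] D. Wipf and S. Nagarajan, "A unified Bayesian framework for MEG/EEG source imaging," *NeuroImage*, vol. 44, 2009.

[5] Y. Zhang, Z. Zhu and Y. Xia, "Block sparse Bayesian learning: A diversified scheme," arXiv:2402.04646.

[6] S. Khanna and C. R. Murthy, "On the support recovery of jointly sparse Gaussian sources using sparse Bayesian learning," arXiv:1703.04930.

[7] A. Fengler, S. Haghighatshoar, P. Jung and G. Caire, "Non-Bayesian activity detection, large-scale fading coefficient estimation, and unsourced random access with a massive MIMO receiver," arXiv:1910.11266.

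[8] L. Ramesh, C. R. Murthy and H. Tyagi, "Sample-measurement tradeoff in support recovery under a subgaussian prior," arXiv:1912.11247.

[9] F. Xiao and D. T. M. Slock, "Large-system analysis of sparse Bayesian learning," arXiv:2609.06560.

[10] Y. Polyanskiy and Y. Wu, "Self-regularizing property of nonparametric maximum likelihood estimator in mixture models," arXiv:2008.08244.

[11] Y. Han, Y. Shen and Y. Wu, "Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions," arXiv:2610.40566.

[12] M. Meyer and M. Woodroofe, "On the degrees of freedom in shape-restricted regression," *Ann. Statist.*, vol. 28, 2000.

[13] A. R. Barron and T. M. Cover, "Minimum complexity density estimation," *IEEE Trans. Inf. Theory*, vol. 37, 1991.

[14] J. Batson, D. A. Spielman and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, vol. 41, 2012.

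[15] R. Kyng, K. Luh and Z. Song, "Four deviations suffice for rank 1 matrices," *Adv. Math.*, vol. 375, 2020; arXiv:1901.06731.

[16] R. J. McCann, "A convexity principle for interacting gases," *Adv. Math.*, vol. 128, 1997.

[17] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Trans. Amer. Math. Soc.*, vol. 133, 1968; R. Pollack and M.-F. Roy, "On the number of cells defined by a set of polynomials," *C. R. Acad. Sci. Paris*, vol. 316, 1993.

[18] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, vol. 28, 2000.

[19] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[20] S. Hayakawa, T. Lyons and H. Oberhauser, "Estimating the probability that a given vector is in the convex hull of a random sample," *Probab. Theory Related Fields*, vol. 185, 2023.

[21] B. Roś, F. Bijma, J. C. de Munck and M. C. M. de Gunst, "Existence and uniqueness of the maximum likelihood estimator for models with a Kronecker product covariance structure," arXiv:1410.2118.

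[22] R. A. Vitale, "The Wills functional and Gaussian processes," *Ann. Probab.*, vol. 24, 1996.
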